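\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\boxatend}{\hfill$\square$}
\begin{document}

\title{On uniqueness of evolutions in multi-commodity games with costs of change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study games in which the players repeatedly adapt their strategies from $\R^n$ to changing input prices and pay for each adaptation a cost proportional to its norm. Frequent revisions lead to a rate-independent process which, in general, has no energy functional. We consider smooth, strongly monotone games with $n\geq2$ whose interaction graph is constant or strongly connected, and evolutions in the interior of the admissible set. We prove that these evolutions are unique for all continuous price paths if and only if, on each group of mutually interacting players, the Jacobian of the game can be symmetrized by positive weights of the players. The Euclidean norm alone forces this condition. If it is violated and $n\geq3$, then, for a suitable polyhedral norm, there are smooth prices under which an evolution leaves a profile that remains an equilibrium, and smooth prices under which the discrete process has no limit as the time step tends to zero. Finally, a smooth, strongly monotone Cournot market with at least two firms, at least two commodities and a nonsingular demand Jacobian has unique interior evolutions exactly when its inverse demand is affine with a symmetric Jacobian.
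\end{abstract}

\section{Introduction}
Suppose that the firms of an oligopoly revise their productions whenever the input prices move, and that each revision is penalized by a {\em cost of change} in the sense of \cite{Fl}. Outrata and Valdman \cite{OV} described one such revision by a variational inequality of the second kind, proved its Lipschitzian stability, and chained the revisions to a discrete-time process. They pointed out that this process resembles the {\em rate-independent processes} of continuum mechanics \cite{MR}, and they named markets with several commodities as the next step. Single revisions in such markets were later computed in \cite{GOV}. The analogy raises a basic question. Each revision has a unique outcome. Does the market also have a unique history, which no longer depends on the revision dates once they are frequent enough?

The candidate for this history is a solution of
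\begin{equation}\label{evol}
b(t)\in F(x(t))+\partial\Psi(\dot x(t)),\qquad x(0)=x^0,
\end{equation}
where $F$ collects the marginal losses of the firms, $-b(t)$ the input prices, and $\Psi$ is the total cost of change. If $F$ is the gradient of a sufficiently smooth, uniformly convex energy, the solution is unique by a theorem of Mielke and Theil \cite{MT}, see also \cite{BKS}. In a game, however, $F$ is usually not a gradient. For affine $F$, inclusion (\ref{evol}) amounts to a Skorokhod problem with oblique reflection. Sufficient conditions for its unique solvability on polyhedra can be found in \cite{HR,DI,KV}. Counterexamples with strong coupling are due to Mandelbaum (see \cite{BB}), Bernard and El Kharroubi \cite{BK}, and Bass and Burdzy \cite{BB}, who completed the classification for the quadrant. Ballard \cite{Ba} constructed a related contact problem with several solutions at arbitrarily small friction. To our knowledge, the class of mappings $F$ for which (\ref{evol}) is always uniquely solvable has not been identified.

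We identify it for smooth, strongly monotone games with at least two commodities, a constant or strongly connected interaction graph, and inactive constraints (Theorem \ref{main}). It consists of the games which satisfy, on each group of mutually interacting players, a pointwise version of the weighted potential condition of Monderer and Shapley \cite{MS}. Thus nonuniqueness does not need strong coupling or a specially designed example. It occurs for {\em every} violation of this condition, however small, and already for Euclidean costs of change. With three or more commodities and a suitable polyhedral norm, smooth prices suffice, and even the discrete process on equidistant dates may fail to converge. For Cournot markets with a nonsingular demand Jacobian the condition leaves only affine, symmetric inverse demand (Theorem \ref{cournot}). For a single block of dimension at least three one obtains a converse of the theorem of Mielke and Theil (Corollary \ref{grad}).

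The sufficiency is a weighted form of the estimate from \cite{MT,BKS}; our contribution is the necessity. The link between uniqueness and a norm in which certain oblique projections are nonexpansive comes from \cite{DI,KV}, and the construction of such a norm from \cite{RS}. Amplification through infinitely many scales is the mechanism of the counterexamples just quoted. The new step is to show that, when each player has a continuum of directions, the second derivative of this norm symmetrizes the game. This step is in the spirit of Kakutani's characterization of Euclidean norms \cite{Ka}. In game theory the closest result is that of Ewerhart \cite{Ew}, who derived a local analogue of the Monderer--Shapley condition from the existence of an ordinal potential. His improvement steps may overshoot the best response, whereas the steps available here may not.

The paper is organized as follows. Section 2 collects some facts from convex analysis and linear algebra. In Section 3 we introduce the model, state the characterization and prove its sufficiency part. Section 4 is devoted to the linearized game, and Section 5 converts its instability into several evolutions of the nonlinear one. The consequences for potential games and oligopolistic markets are drawn in Section 6.

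Our notation is as follows. The Euclidean norm is $|\cdot|$, and $z^\perp$ is the orthogonal complement of a vector $z$. Strategy profiles consist of blocks $x_i$, and $[v]_i$ is the profile with $v$ in the $i$th block and zeros elsewhere. Terms of vector sequences carry upper indices. A matrix $M$ is {\em positive definite} if $\ip{h}{Mh}>0$ for all $h\neq0$; symmetry is not required.

\section{Background from convex analysis and linear algebra}
Let $\|\cdot\|$ be a norm on $\R^n$ with dual unit ball $B$, let $\beta_1,\dots,\beta_l>0$, and put
\[
\Psi(v):=\sum_{i=1}^l\beta_i\|v_i\|,\qquad K:=\beta_1B\times\dots\times\beta_lB .
\]
The norm is {\em polyhedral} if $B$ is a polytope. With $N_K$ denoting the normal cone of convex analysis,
\begin{equation}\label{dual}
y\in\partial\Psi(v)\iff y\in K,\ v\in N_K(y)\iff y\in K,\ \ip yv=\Psi(v).
\end{equation}

We will use Alexandrov's theorem in the following form \cite[Theorem 13.51]{RW}. A finite convex function $V$ on a Euclidean space is differentiable almost everywhere, and for almost every $h$ there is a symmetric positive semidefinite matrix $G$ such that
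\begin{equation}\label{alex}
\nabla V(h')=\nabla V(h)+G(h'-h)+o(|h'-h|)
\end{equation}
as $h'\to h$ through points of differentiability.

Next, let $X$ be a Euclidean space, $I$ a finite set and $M=(M_{ij})_{i,j\in I}$ a block matrix acting on $X^I$.

\begin{definition}
\begin{enumerate}
\item[(i)] The {\em graph} of $M$ has the vertex set $I$ and an arc from $j$ to $i$ whenever $M_{ij}\neq0$. Its strongly connected components are the {\em classes} of $M$. If there is only one class, $M$ is {\em irreducible}.
\item[(ii)] $M$ is {\em symmetrizable} if there are numbers $w_i>0$ such that $w_iM_{ij}=w_jM_{ji}^\top$ for all $i,j\in I$, including $i=j$.
\end{enumerate}
\end{definition}

In terms of the bilinear forms
\[
\phi_{ij}(u,v):=\ip{u}{M_{ij}v},\qquad \psi_{ij}(u,v):=\ip{v}{M_{ji}u},
\]
condition (ii) reads $w_i\phi_{ij}=w_j\psi_{ij}$. We say that subspaces $Y_i\subset X$, $i\in I$, form a {\em symmetric section} of $M$ if, with some $w_i>0$, these identities hold on $Y_i\times Y_j$ for all $i,j$, and if no nonzero form $\phi_{ij}$ with $i\neq j$ vanishes on $Y_i\times Y_j$.

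\begin{lemma}\label{section}
Let $M$ have symmetric diagonal blocks and a symmetric section. Suppose that for all $i\neq j$ either $\phi_{ij}$ and $\psi_{ij}$ are linearly dependent, or $\phi_{ij}\psi_{ij}\geq0$ on $X\times X$. Then $M$ is symmetrizable.
\end{lemma}

\proof
Take the weights of the section. The required identities for $(i,j)$ and $(j,i)$ are equivalent, and they are trivial if both blocks vanish. So let $i\neq j$, $\phi:=\phi_{ij}\neq0$ and $\psi:=\psi_{ij}$.

We claim that $\psi$ is a multiple of $\phi$. Only the case $\phi\psi\geq0$ needs an argument. If the product of a linear form with a nonzero linear form is nonnegative, then the first vanishes on the kernel of the second and is a multiple of it. Choose $v^0$ with $\phi(\cdot,v^0)\neq0$. Then $\psi(\cdot,v^0)=\mu\phi(\cdot,v^0)$ for some $\mu$. For each $u$ with $\phi(u,v^0)\neq0$, the form $\psi(u,\cdot)$ is a multiple of $\phi(u,\cdot)$, and evaluation at $v^0$ shows that the factor is $\mu$. These $u$ are dense, so $\psi=\mu\phi$.

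Hence $w_i\phi-w_j\psi$ is a multiple of $\phi$. It vanishes on $Y_i\times Y_j$, whereas $\phi$ does not. So it is zero.
\boxatend
\endproof

\section{General evolution model: Existence and uniqueness}
Consider $l$ players with strategies $x_i\in A_i\subset\R^n$ and revision dates $0=t_0<t_1<\dots<t_N=1$. At the date $t_j$ the $i$th player solves the problem
\[
\begin{array}{ll}
\mbox{minimize}& f_i(x_i,x_{-i})-\ip{b_i(t_j)}{x_i}+\beta_i\|x_i-x_i^{j-1}\|\\
\mbox{subject to}& x_i\in A_i,
\end{array}
\]
where $x^{j-1}$ is the previous equilibrium. The mapping $F$ with the blocks $F_i=\nabla_{x_i}f_i$ is the {\em pseudo-gradient} of the game. Unless stated otherwise, we admit also mappings $F$ which are not of this form. The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] The sets $A_i$ are convex and compact, and $A:=A_1\times\dots\times A_l$ has a nonempty interior $\Omega$.
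\item[(A2)] $F$ is of class $C^\kappa$, $2\leq\kappa\leq\infty$, on a neighborhood of $A$, and there is $\alpha>0$ such that $\ip{F(x)-F(x')}{x-x'}\geq\alpha|x-x'|^2$ on $A$.
\end{enumerate}
In particular, $\nabla F(x)$ is positive definite on $\Omega$. By $L\geq\alpha$ we denote a Lipschitz constant of $F$ on $A$.

By {\em data} we mean a point $x^0\in\Omega$ and a continuous {\em input} $b:[0,1]\to(\R^n)^l$ with $b(0)-F(x^0)\in K$. The last condition says that $x^0$ is an equilibrium at time $0$. The {\em discrete process} is the sequence of profiles $x^j\in A$ given by the variational inequalities
\begin{equation}\label{VI}
\ip{F(x^j)-b(t_j)}{x-x^j}+\Psi(x-x^{j-1})-\Psi(x^j-x^{j-1})\geq0\quad\mbox{for all }x\in A.
\end{equation}
They are uniquely solvable by (A1) and (A2), and in a game they characterize the Nash equilibria. If $x^j\in\Omega$, then (\ref{VI}) amounts to
\begin{equation}\label{GE}
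b(t_j)-F(x^j)\in\partial\Psi(x^j-x^{j-1}).
\end{equation}

\begin{definition}
An {\em evolution} on $[0,\theta]\subset[0,1]$ is an absolutely continuous function $x:[0,\theta]\to\Omega$ which satisfies (\ref{evol}) almost everywhere. We say that {\em uniqueness holds} for given data if any two evolutions coincide on their common interval.
\end{definition}

\begin{proposition}\label{compact}
\begin{enumerate}
\item[(i)] The discrete process satisfies $\alpha|x^j-x^{j-1}|\leq|b(t_j)-b(t_{j-1})|$.
\item[(ii)] If $x,x'\in\Omega$ result from one revision of $\bar x,\bar x'$ with the same input, then $|x-x'|\leq(L/\alpha)|\bar x-\bar x'|$.
\item[(iii)] Let $b$ be Lipschitzian. For any sequence of partitions with mesh tending to $0$, the piecewise linear interpolants of the discrete processes have a uniformly convergent subsequence. Its limit is an evolution on each interval $[0,\theta]$ on which it stays in $\Omega$.
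\end{enumerate}
\end{proposition}

\proof
By (\ref{VI}) at the date $t_{j-1}$ and the triangle inequality,
\[
\ip{F(x^{j-1})-b(t_{j-1})}{x^j-x^{j-1}}+\Psi(x^j-x^{j-1})\geq0 .
\]
For $j=1$ this follows from $b(0)-F(x^0)\in K$. Adding (\ref{VI}) with $x=x^{j-1}$ and using (A2), we get (i). In (ii), the monotonicity of $\partial\Psi$ gives $\ip{F(x)-F(x')}{(x-\bar x)-(x'-\bar x')}\leq0$, and the estimate follows.

By (i), the interpolants are equi-Lipschitzian. A subsequence thus converges uniformly to some $x$, and its derivatives converge weakly in $L^2$. Suppose that $x([0,\theta])\subset\Omega$. Then, for fine partitions, (\ref{GE}) holds for all steps which meet $[0,\theta]$. The step functions with the values $b(t_j)-F(x^j)$ converge uniformly to $y:=b-F(x)$. From (\ref{dual}) and weak lower semicontinuity we obtain $y(t)\in K$ on $[0,\theta]$ and $\int_0^\theta\Psi(\dot x)\,dt\leq\int_0^\theta\ip{y}{\dot x}\,dt$. Since $\ip y{\dot x}\leq\Psi(\dot x)$ pointwise, equality holds almost everywhere, which is (\ref{evol}).
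\boxatend
\endproof

The decisive condition at a point $x\in\Omega$ is the following one.
\begin{enumerate}
\item[(P)] For each class $C$ of $\nabla F(x)$, the submatrix $\nabla F(x)_{CC}$ is symmetrizable.
\end{enumerate}
For its sufficiency, and only there, we need the classes to be independent of $x$.
\begin{enumerate}
\item[(A3)] Either $\nabla F(x)$ is irreducible for all $x\in\Omega$, or its graph is the same for all $x\in\Omega$.
\end{enumerate}
This holds, for instance, if $F$ is affine, if $l=1$, or if all off-diagonal blocks are nonzero on $\Omega$.

\begin{proposition}\label{unique}
Assume (A3) and let (P) hold at all points of $\Omega$. Then uniqueness holds for every norm and all data. If $b$ is Lipschitzian and an evolution exists on $[0,1]$, then the interpolants of the discrete processes converge to it uniformly as the mesh tends to $0$.
\end{proposition}

\proof
Order the classes so that, for each class $C$, the mapping $F_C$ does not depend on the variables of the later classes. Fix $C$, write $M(x):=\nabla F(x)_{CC}$, and normalize one of its weights to $1$. Wherever $M_{ij}(x)\neq0$, the ratio $w_i/w_j$ is the ratio of the Frobenius norms of $M_{ji}(x)$ and $M_{ij}(x)$. By irreducibility, the weights are therefore $C^1$ functions on $\Omega$. Let $W(x)$ be the corresponding diagonal matrix. The matrix $G:=WM$ is symmetric. It is positive definite, because $W^{-1/2}GW^{-1/2}$ is similar to $M$, whose real eigenvalues are positive.

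Let $x,x'$ be two evolutions which coincide on the earlier classes, and put $h:=x'_C-x_C$. Then
\[
z:=F_C(x')-F_C(x)=M(x)h+O(|h|^2).
\]
Since $\Psi$ is separable, $\ip{z_i}{\dot h_i}\leq0$ for each $i\in C$. So $\mathcal E:=\frac12\ip{G(x)h}{h}$ satisfies, with some constants $c,c'$,
\[
\dot{\mathcal E}\leq\ip{W(x)z}{\dot h}+c\,(|\dot x|+|\dot h|)|h|^2\leq c'(|\dot x|+|\dot x'|)\,\mathcal E .
\]
Gronwall's lemma gives $h=0$, and induction over the classes gives $x=x'$.

By Proposition \ref{compact}(iii), each limit of the interpolants coincides with the given evolution until it first reaches the boundary of $A$. Since the evolution stays in $\Omega$, this never happens.
\boxatend
\endproof

The main result says that (P) cannot be weakened.

\begin{theorem}\label{main}
Assume (A1)--(A3) and fix any $\beta_1,\dots,\beta_l>0$. Let $n\geq3$, or let $n=2$ and $F$ be a pseudo-gradient. Then the following statements are equivalent.
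\begin{enumerate}
\item[(a)] Condition (P) holds at all points of $\Omega$.
\item[(b)] For every norm, uniqueness holds for all data.
\item[(c)] For the Euclidean norm, uniqueness holds for all data.
\end{enumerate}
If $n\geq3$, they are also equivalent to each of the following statements, in which only inputs of class $C^\kappa$ are admitted.
\begin{enumerate}
\item[(d)] For the norm $\|\xi\|=\max\{|(\xi_1,\dots,\xi_{n-1})|,|\xi_n|\}$, uniqueness holds for all data.
\item[(e)] For every polyhedral norm and all data with $b(t)-F(x^0)\in K$ on $[0,1]$, every evolution is constant.
\item[(f)] For every polyhedral norm and all data which admit an evolution on $[0,1]$, the final profiles $x^N$ of the discrete processes with $t_j=j/N$ converge as $N\to\infty$.
\end{enumerate}
\end{theorem}

By Proposition \ref{unique}, (a) implies all the other statements. The converse implications are proved in Section 5. A simple example shows that the case of one commodity has to be excluded.

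\begin{example}
Put $l=2$ and $F(x)=(x_1+\varepsilon x_2,\ x_2-\varepsilon x_1)$ with $0<\varepsilon<1$. This is a pseudo-gradient which violates (P). Let $n=1$. The difference $h$ of two evolutions satisfies $\dot h_1(h_1+\varepsilon h_2)\leq0$, so $|h_1|$ cannot increase while it exceeds $\varepsilon\max|h_2|$. Hence $\max|h_1|\leq\varepsilon\max|h_2|$, and likewise with the indices exchanged. Thus $h=0$; this is the contraction argument of \cite{HR}. For $n\geq2$ and the Euclidean norm, Theorem \ref{main} shows that the same $F$ has two evolutions for some input, however small $\varepsilon$ is.
\end{example}

\section{Expanding chains in the linearized game}
Throughout this section $\dim X\geq2$ and $M$ is a positive definite, irreducible block matrix on $X^I$. A {\em system} $\D=(\D_i)_{i\in I}$ consists of sets $\D_i=-\D_i$ of unit vectors in $X$, none of which is contained in a union of two proper subspaces. The vectors $[v]_i$ with $v\in\D_i$ are its {\em directions}.

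\begin{definition}
A {\em move} is a passage from $h$ to $h'=h+\lambda\nu$, where $\nu$ is a direction, $\lambda\geq0$, and the {\em margin} $-\ip{\nu}{Mh'}$ is positive. The system $\D$ is {\em expanding} if from every $h\neq0$ some finite chain of moves leads to a point of norm greater than $2|h|$.
\end{definition}

In a quadratic game with the pseudo-gradient $M$, a move means that one player improves along a line and stops before the best point of this line. Since $\ip\nu{M\nu}>0$, shortening a move does not decrease its margin.

\begin{lemma}\label{norm}
If $\D$ is not expanding, then there is a norm $V$ on $X^I$ such that
\begin{equation}\label{min}
V(h)\leq V(h+\lambda\nu)\quad\mbox{for all }\lambda\in\R,\mbox{ all }h\mbox{ and all directions }\nu\mbox{ with }\ip\nu{Mh}=0 .
\end{equation}
\end{lemma}

\proof
Consider the projections
\[
P_\nu h:=h-\frac{\ip\nu{Mh}}{\ip\nu{M\nu}}\,\nu ,
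\]
and let $V(h)$ be the supremum of $|Ph|$ over all their finite products $P$, including the identity. Then $V(P_\nu h)\leq V(h)$, and $Z:=\{h\,|\,V(h)<\infty\}$ is a subspace invariant under all $P_\nu$.

Suppose that $Z=\{0\}$. For each $h\neq0$ there is then a product with $|Ph|>2|h|$. This inequality persists if each factor $P_\nu$ is replaced by $(1-\vartheta)\,{\rm Id}+\vartheta P_\nu$ with $\vartheta<1$ close to $1$. Such a factor acts along $\nu$ and multiplies $\ip\nu{M\,\cdot}$ by $1-\vartheta$. So it either fixes the current point or performs a move in the direction $\nu$ or $-\nu$. Hence $\D$ is expanding, contrary to the assumption.

Thus $Z$ contains some $h\neq0$, and $(Mh)_i\neq0$ for some $i$. For each $v\in\D_i$ not orthogonal to $(Mh)_i$, the vector $h-P_{[v]_i}h\in Z$ is a nonzero multiple of $[v]_i$. These $v$ span $X$, because $\D_i$ is not covered by two proper subspaces. So $Z$ contains the whole $i$th block. If $M_{ji}\neq0$, this block contains a vector $h$ with $(Mh)_j\neq0$, and $Z$ contains the $j$th block as well. By irreducibility $Z=X^I$, and $V$ is a norm. Finally, $\ip\nu{Mh}=0$ implies $P_\nu(h+\lambda\nu)=h$, which gives (\ref{min}).
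\boxatend
\endproof

Denote by $U(\D)$ the interior of the set of all $z\in X^I$ such that, for each $i$, one has $z_i\neq0$ and $\D_i\cap z_i^\perp$ spans $z_i^\perp$.

\begin{lemma}\label{hessian}
If $\D$ is not expanding, then for almost every $z\in U(\D)$ the hyperplanes $z_i^\perp$ form a symmetric section of $M$.
\end{lemma}

\proof
Let $V$ be the norm from Lemma \ref{norm}. If $V$ is differentiable at $h'$ and $z':=Mh'\in U(\D)$, then by (\ref{min}) the block $\nabla_iV(h')$ is orthogonal to $\D_i\cap(z'_i)^\perp$. It is therefore a multiple of $z_i'$, and
\begin{equation}\label{skew}
\ip{\nabla_iV(h')}{\Sigma(Mh')_i}=0\quad\mbox{for each skew-symmetric matrix }\Sigma\mbox{ on }X .
\end{equation}
Since $M$ is invertible, for almost every $z\in U(\D)$ the expansion (\ref{alex}) holds at $h=M^{-1}z$. For $i\neq j$ and $\phi_{ij}\neq0$, the vanishing of $\phi_{ij}$ on $z_i^\perp\times z_j^\perp$ is a nontrivial polynomial condition on $z$. So we may also assume that it does not occur.

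Write $\nabla_iV(h)=w_iz_i$. Given $u\perp z_i$, choose $\Sigma$ with $\Sigma z_i=u$. The points of differentiability are dense, so the first-order term of (\ref{skew}) at $h$ vanishes:
\[
0=\ip{(Gd)_i}{u}+w_i\ip{z_i}{\Sigma(Md)_i}=\ip{(Gd)_i}{u}-w_i\ip{u}{(Md)_i}\quad\mbox{for all }d\in X^I .
\]
With $d=[v]_j$, $v\perp z_j$, the symmetry of $G$ yields
\[
w_i\phi_{ij}(u,v)=\ip{G[v]_j}{[u]_i}=w_j\psi_{ij}(u,v).
\]
It remains to show that the weights are positive. The choice $j=i$, $v=u\neq0$ gives $w_i\geq0$. Some weight is nonzero, since $\ip{\nabla V(h)}{h}=V(h)>0$. If $w_i>0$ and $M_{ij}\neq0$, the last identity forces $w_j\neq0$. Irreducibility completes the proof.
\boxatend
\endproof

For unit vectors $a_i\in X$ and $\varepsilon>0$, let $\D(a,\varepsilon)$ be the system of the sets $\{\pm v\,|\,|v|=1,\ |v-a_i|<\varepsilon\}$. The {\em compression} of $M$ to a subspace $E\subset X$ is the block matrix on $E^I$ given by the restrictions of the forms $\phi_{ij}$.

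\begin{proposition}\label{rigid}
Suppose that $M$ is not symmetrizable.
\begin{enumerate}
\item[(i)] If $\dim X\geq3$, then each system $\D$ with $U(\D)\neq\emptyset$ is expanding.
\item[(ii)] If $\dim X\geq3$, or if the diagonal blocks of $M$ are symmetric, then there are unit vectors $a_i$ such that $\D(a,\varepsilon)$ is expanding for all $\varepsilon>0$.
\item[(iii)] There is a plane $E\subset X$ such that the compression of $M$ to $E$ is irreducible and the system of all unit vectors of $E$ is expanding for it.
\end{enumerate}
\end{proposition}

\proof
(i) Suppose that $\D$ is not expanding, and let $i\neq j$. By Lemma \ref{hessian} and continuity,
\[
\phi_{ij}(u,v)\,\psi_{ij}(u',v')=\phi_{ij}(u',v')\,\psi_{ij}(u,v)
\]
whenever $u,u'\perp z_i$ and $v,v'\perp z_j$ for some $z\in U(\D)$. As $\dim X\geq3$, both pairs can be chosen linearly independent. All nearby pairs are then orthogonal to the blocks of a nearby $z$. So this polynomial identity holds on an open set, hence everywhere, and $\phi_{ij},\psi_{ij}$ are linearly dependent. In the same way, $\phi_{ii}(u,u')=\psi_{ii}(u,u')$ holds on an open set for each $i$, so the diagonal blocks are symmetric. By Lemma \ref{section}, $M$ is symmetrizable, a contradiction.

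(ii) The open set $U(\D(a,\varepsilon))$ contains every $z$ with $0\neq z_i\perp a_i$ for all $i$. So for $\dim X\geq3$ any $a$ will do, by (i). Let $\dim X=2$, and suppose that for each $a$ some $\D(a,\varepsilon)$ is not expanding. Countably many of the corresponding open sets cover all $z$ with nonzero blocks. By Lemma \ref{hessian}, the lines $z_i^\perp$ form a symmetric section for almost every $z\in X^I$. Hence $\phi_{ij}\psi_{ij}\geq0$ on $X\times X$ for $i\neq j$, and Lemma \ref{section} again gives a contradiction.

(iii) Almost every pair $(u,v)\in X\times X$ spans a plane and satisfies $\phi_{ij}(u,v)\neq0$ for all nonzero blocks. The compression to such a plane is irreducible. If all these compressions were symmetrizable, each such plane would provide a symmetric section, and we would have $\phi_{ij}\psi_{ij}\geq0$ and $\phi_{ii}=\psi_{ii}$ on $X\times X$. This is impossible by Lemma \ref{section}. We may thus replace $M$ by an irreducible compression which is not symmetrizable, and assume that $X=E$.

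If the diagonal blocks are now symmetric, the assertion follows from (ii). Otherwise let $M_{ii}$ be nonsymmetric, and suppose that the system of all unit vectors is not expanding. Let $V$ be the norm from Lemma \ref{norm} and $J$ the rotation of $E$ by a right angle. The curves $h(t)=[\exp(tJM_{ii})v]_i$ satisfy $\ip{\dot h}{Mh}=0$. By (\ref{min}), the locally Lipschitzian function $V(h(t))$ has zero derivative wherever it is differentiable, so it is constant. The maps $\exp(tJM_{ii})$ therefore preserve the unit ball of a norm on $E$, and hence they preserve area. This contradicts ${\rm tr}(JM_{ii})\neq0$.
\boxatend
\endproof

Expanding systems produce chains which come out of the origin. We number their moves backwards.

\begin{lemma}\label{chain}
With each expanding system one can associate a finite set of its directions, a positive integer $m$ and a number $\delta>0$ so that the following holds. Let $\D^1,\D^2,\dots$ be expanding systems with the constants $m_p,\delta_p$, and divide the positive integers into consecutive {\em rounds} of $m_1,m_2,\dots$ elements. Then there are moves
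\[
h^{k-1}=h^k+\lambda_k[v^k]_{i_k},\qquad k=1,2,\dots,
\]
such that, for $k$ in the $p$th round, $[v^k]_{i_k}$ belongs to the finite set associated with $\D^p$ and
\begin{equation}\label{round}
|h^{k-1}|\leq2^{1-p},\qquad 0\leq\lambda_k\leq2^{2-p},\qquad \ip{[v^k]_{i_k}}{Mh^{k-1}}\leq-\delta_p2^{-p}.
\end{equation}
In particular, $h^{k-1}=\sum_{j\geq k}\lambda_j[v^j]_{i_j}$.
\end{lemma}

\proof
Fix an expanding system. From each unit vector some chain leads to a point of norm greater than $2$. The same increments do so from all nearby points, with at least half the margins. By compactness of the sphere, finitely many sequences of increments suffice. Let $m$ bound their lengths and let $\delta$ be a positive lower bound for the margins. Stop each chain when its norm first equals $2$, shortening the last move if necessary. Then repeat the last direction with $\lambda=0$ until there are exactly $m$ moves.

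Now start at a point of norm $2^{-P}$ and apply the rescaled chains of $\D^P,\D^{P-1},\dots,\D^1$. This gives the required moves for the first $P$ rounds. For each fixed $k$, the direction ranges over a finite set and $h^{k-1},\lambda_k$ over compact sets. A diagonal subsequence for $P\to\infty$ completes the proof.
\boxatend
\endproof

\section{Construction of several evolutions}
In this section we prove the next statement, which contains all the remaining implications of Theorem \ref{main}. Assumption (A3) is not needed.

\begin{theorem}\label{negative}
Assume (A1), (A2), let $\beta_1,\dots,\beta_l>0$, and let (P) fail at $x^0\in\Omega$. In each of the following cases there are an input and two evolutions $x^+,x^-$ on $[0,1]$ which start at $x^0$ and differ at all $t>0$.
\begin{enumerate}
\item[(i)] Either $n\geq3$, or $n=2$ and $F$ is a pseudo-gradient; the norm is Euclidean and the input is continuous.
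\item[(ii)] $n\geq3$, the norm is that of Theorem \ref{main}(d), and the input is of class $C^\kappa$.
\item[(iii)] $n\geq3$, the norm is a suitable polyhedral one, and the input is of class $C^\kappa$. For one such input $x^-$ is constant. For another one, both $x^+(1)$ and $x^-(1)$ are cluster points of the final profiles $x^N$ of the discrete processes with $t_j=j/N$.
\end{enumerate}
\end{theorem}

After a shift of the strategies and of the input we may assume that $x^0=0$ and $F(0)=0$. Put $M:=\nabla F(0)$, and let $I$ be a class whose submatrix is not symmetrizable. Section 4 will be applied to this submatrix, with all vectors extended by zero blocks outside $I$.

The idea is to realize the chain from Lemma \ref{chain} as the difference $x^+-x^-$. At each step only one of the two evolutions moves. Consider vectors $\nu^k$ with $|\nu^k|\leq2$, increments $g^k\in\R_+\nu^k$ and signs $\sigma_k=\pm1$ such that $s_k:=\sum_{j\geq k}|g^j|$ is finite. For large $k$ and $\mu\in[0,1]$ put
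\[
\xi^k_\pm:=\sum_{j>k,\ \sigma_j=\pm1}g^j,\qquad z^k(\mu):=F(\xi^k_{\sigma_k}+\mu g^k)-F(\xi^k_{-\sigma_k}).
\]
By monotonicity, $\ip{\nu^k}{z^k(\mu)}$ is largest at $\mu=1$. Taylor's formula thus gives
\begin{equation}\label{taylor}
|z^k(\mu)|\leq Ls_k,\qquad \ip{\nu^k}{z^k(\mu)}\leq\Big\langle\sigma_k\nu^k,\,M\sum_{j\geq k}\sigma_jg^j\Big\rangle+O(s_k^2).
\end{equation}

\begin{lemma}\label{realize}
Suppose that there are points $y^k\to y^\infty$ such that, for all large $k$ and all $\mu\in[0,1]$,
\begin{equation}\label{forces}
y^k\in K,\qquad \nu^k\in N_K(y^k),\qquad y^k+z^k(\mu)\in K,\qquad z^k(\mu)\neq0 .
\end{equation}
Then, for each sufficiently large $k_0$ and any times $1=\tau_{k_0}>\tau_{k_0+1}>\dots\to0$, there are an input and two evolutions $x^\pm$ which start at $0$, differ at all $t>0$, and satisfy $x^\pm(\tau_k)=\xi^k_\pm$.
\end{lemma}

\proof
Take $k_0$ so large that (\ref{forces}) holds for $k>k_0$ and $\Omega$ contains the closed ball of radius $s_{k_0}$ around $0$. On the first half of $[\tau_k,\tau_{k-1}]$ put $x^\pm=\xi^k_\pm$, and let $b$ run through the segment
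\[
\mbox{from}\quad y^{k+1}+F(\xi^k_{\sigma_{k+1}})\quad\mbox{to}\quad y^k+F(\xi^k_{\sigma_k}).
\]
On the second half let $\mu$ run from $0$ to $1$, and put
\[
x^{\sigma_k}=\xi^k_{\sigma_k}+\mu g^k,\qquad x^{-\sigma_k}=\xi^k_{-\sigma_k},\qquad b=y^k+F(x^{\sigma_k}).
\]
In both halves the parameter is a fixed nondecreasing $C^\infty$ function of the rescaled time, constant near both ends. The pieces fit together. With $b(0)=y^\infty$ and $x^\pm(0)=0$, the input is continuous. The functions $x^\pm$ are continuous, smooth on $(0,1]$ and of finite length, hence absolutely continuous.

In the second half, $b-F(x^{\sigma_k})=y^k$ and $b-F(x^{-\sigma_k})=y^k+z^k(\mu)$. So (\ref{evol}) follows from (\ref{dual}) and (\ref{forces}). In particular, both ends of the above segment belong to the convex set $(K+F(\xi^k_+))\cap(K+F(\xi^k_-))$, which proves (\ref{evol}) in the first half. Finally, $z^k(\mu)\neq0$ implies that $x^+\neq x^-$ on the whole interval.
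\boxatend
\endproof

\subsection{The Euclidean norm}
We prove Theorem \ref{negative}(i). The Jacobian of a pseudo-gradient has symmetric diagonal blocks, so Proposition \ref{rigid}(ii) provides unit vectors $a_i$, $i\in I$. For $i\notin I$ choose unit vectors $a_i$ arbitrarily. Apply Lemma \ref{chain} to $\D^p=\D(a,\varepsilon_p)$. Here $\varepsilon_p\to0$ runs through the values $1,\frac12,\frac13,\dots$, each repeated so often that $m_p\leq p$ and $\delta_p\geq1/p$ for all large $p$.

For $k$ in the $p$th round write $v^k=\sigma_k\hat v^k$ with $|\hat v^k-a_{i_k}|<\varepsilon_p$, and put $\nu^k:=[\hat v^k]_{i_k}$, $g^k:=\lambda_k\nu^k$. Then $\sum_{j\geq k}\sigma_jg^j=h^{k-1}$ and $s_k=O(p2^{-p})$. By (\ref{round}) and (\ref{taylor}), for large $p$,
\[
|z^k(\mu)|=O(p2^{-p}),\qquad \ip{\nu^k}{z^k(\mu)}\leq-\frac{2^{-p}}{2p}.
\]
Put $y^k_i:=\beta_i\hat v^k$ for $i=i_k$ and $y^k_i:=(1-1/p)\beta_ia_i$ otherwise. Then $y^k\in K$, $\nu^k\in N_K(y^k)$ and $y^k\to(\beta_1a_1,\dots,\beta_la_l)$. For $i=i_k$ and large $p$,
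\[
|y^k_i+z^k_i(\mu)|^2\leq\beta_i^2-\beta_i\frac{2^{-p}}{p}+O(p^24^{-p})\leq\beta_i^2 .
\]
In the other blocks the reserve $\beta_i/p$ exceeds $|z^k(\mu)|$. So (\ref{forces}) holds and Lemma \ref{realize} applies.
\boxatend

\subsection{Smooth inputs}
Let $n\geq3$. To obtain smooth inputs we work near a vertex of the dual ball, where the normal can be changed by an arbitrarily small change of the input. Given a unit vector $e$, a closed set $\mathcal U=-\mathcal U$ of unit vectors spanning $e^\perp$, and $\eta\in(0,1]$, consider the norm with the dual unit ball
\begin{equation}\label{ball}
B=\{y\in\R^n\,|\,\ip vy+\eta|\ip ey|\leq\eta\ \mbox{ for all }v\in\mathcal U\}.
\end{equation}
Lemma \ref{chain} will be applied to a constant sequence of systems. With $\rho_k:=2^{-k/m}$, estimates (\ref{round}) then give
\begin{equation}\label{geom}
|h^{k-1}|\leq2\rho_k,\qquad\lambda_k\leq4\rho_k,\qquad\ip{[v^k]_{i_k}}{Mh^{k-1}}\leq-\delta\rho_k/2 .
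\end{equation}

In case (ii), let $e$ be the last coordinate vector, $\mathcal U$ the unit sphere of $e^\perp$ and $\eta=1$. Then (\ref{ball}) is the dual ball of the prescribed norm. The sets $\D_i=\{\pm(v+e)/\sqrt2\,|\,v\in\mathcal U\}$ form a system, because two hyperplane sections cannot cover the sphere $\mathcal U$. If $z=(z',z_n)\in\R^n$ and $|z_n|<|z'|$, then the vectors $v\in\mathcal U$ with $\ip{v+e}{z}=0$ affinely span a hyperplane of $e^\perp$. The corresponding vectors $v+e$ thus span $z^\perp$. Hence $U(\D)\neq\emptyset$, and $\D$ is expanding by Proposition \ref{rigid}(i). Write $v^k=\sigma_k(\hat v^k+e)/\sqrt2$ with $\hat v^k\in\mathcal U$, and put
\[
\nu^k:=[\hat v^k+\eta e]_{i_k},\qquad g^k:=\lambda_k\nu^k/\sqrt2 .
\]
Then $\sigma_k\nu^k=\sqrt2\,[v^k]_{i_k}$ and $\sum_{j\geq k}\sigma_jg^j=h^{k-1}$.

In case (iii), take the plane $E$ from Proposition \ref{rigid}(iii) and apply Lemma \ref{chain} to the compression. Since all blocks of $h^k$ and all $v^k$ lie in $E$, (\ref{geom}) holds for $M$ itself. Choose a unit vector $e\perp E$ and a finite set $\mathcal U$ as above which contains all $v^k$. The norm is then polyhedral. The signs $\sigma_k$ may now be {\em arbitrary}. Put
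\[
\hat v^k:=\sigma_kv^k,\qquad\nu^k:=[\hat v^k+\eta e]_{i_k},\qquad g^k:=\lambda_k\nu^k .
\]
Then $\sigma_k\nu^k=[v^k]_{i_k}+O(\eta)$ and $\sum_{j\geq k}\sigma_jg^j=h^{k-1}+O(\eta\rho_k)$, with constants independent of $k$, $\eta$ and the signs. Fix $\eta$ so small that the scalar product on the right-hand side of (\ref{taylor}) is at most $-\delta\rho_k/4$.

In both cases $s_k=O(\rho_k)$. So there are $\gamma,\Gamma>0$ such that, for large $k$ and all $\mu\in[0,1]$,
\begin{equation}\label{gamma}
\ip{\nu^k}{z^k(\mu)}\leq-\gamma\rho_k,\qquad|z^k(\mu)|\leq\Gamma\rho_k .
\end{equation}
Put $y^\infty:=(\beta_1e,\dots,\beta_le)$ and
\[
\omega(y):=\max\{\ip{v+\eta e}{y_i-y^\infty_i}\,|\,v\in\mathcal U,\ i=1,\dots,l\}.
\]
The function $\omega$ is Lipschitzian with constant $2$. If $|y-y^\infty|\leq\min_i\beta_i$, then $y\in K$ if and only if $\omega(y)\leq0$. With a constant $R>0$ define
\[
y^k:=y^\infty+R\rho_k\big([\eta\hat v^k]_{i_k}-(e,\dots,e)\big).
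\]
For $v\in\mathcal U$, the product $\ip{v+\eta e}{y^k_i-y_i^\infty}$ equals $-\frac12R\eta\rho_k|v-\hat v^k|^2$ if $i=i_k$, and $-R\eta\rho_k$ otherwise. So, for large $k$, we have $y^k\in K$ and $\nu^k\in N_K(y^k)$. By (\ref{gamma}), the addition of $z^k(\mu)$ to $y^k$ increases these products by at most $\rho_k(\Gamma|v-\hat v^k|-\gamma)$ and $2\Gamma\rho_k$, respectively. For a sufficiently large $R$ we conclude that
\begin{equation}\label{reserve}
\omega(y^k+z^k(\mu))\leq\rho_k\max\Big\{\frac{\Gamma^2}{2R\eta}-\gamma,\ 2\Gamma-R\eta\Big\}\leq-\frac\gamma2\rho_k .
\end{equation}
Thus (\ref{forces}) holds and Lemma \ref{realize} applies.

It remains to choose the times. Fix an integer $\Lambda$ with $2^{-\Lambda/m}L/\alpha\leq\frac12$, and put
\[
N_0:=1,\qquad N_{q+1}:=N_q(\Lambda N_q+1),\qquad k_{q+1}:=k_q+\Lambda N_q ,\qquad q=0,1,\dots
\]
For $k_q<k\leq k_{q+1}$ let $\tau_{k-1}-\tau_k=1/N_{q+1}$. Then $\tau_{k_q}=1/N_q$. For $q\geq1$ we have $k_q\geq\Lambda N_{q-1}$, and so
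\[
N_{q+1}\leq2\Lambda N_q^2\leq8\Lambda^3N_{q-1}^4\leq8k_q^4 .
\]
The $k$th interval thus has length at least $1/(8k^4)$ for $k>k_1$. On this interval $b-y^\infty=O(\rho_k)$, and the derivative of $b$ of any finite order $r\leq\kappa$ is $O(k^{4r}\rho_k)$. All these bounds tend to $0$, so $b$ is of class $C^\kappa$ on $[0,1]$.

This proves Theorem \ref{negative}(ii). In case (iii), the choice $\sigma_k=1$ for all $k$ gives $x^-\equiv0$.
\boxatend

\subsection{Divergence of the discrete process}
To prove the last assertion of Theorem \ref{negative}(iii), we let the two evolutions rest in turn for long periods:
\[
\sigma_k:=(-1)^q\quad\mbox{for }k_q<k\leq k_{q+1}.
\]
The total variation of $b$ is $O(\rho_{k_0})$. By Proposition \ref{compact}(i), we can fix $k_0$ so large that all discrete processes stay in $\Omega$.

Consider the process with $N=N_q$ equidistant dates. Put $\sigma:=(-1)^q$, $k:=k_q+1$ and $\zeta:=x^{-\sigma}(1/N)$. The evolution $x^{-\sigma}$ rests during the steps $k_q+1,\dots,k_{q+1}$, so
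\[
|\zeta|\leq s_{k_{q+1}+1}=O(\rho_k2^{-\Lambda N/m}).
\]
At the first date, $b(1/N)=y^k+z^k(1)+F(\zeta)$. By (\ref{reserve}), for large $q$,
\[
\omega(b(1/N))\leq-\gamma\rho_k/2+2L|\zeta|<0 .
\]
Hence $b(1/N)-F(0)\in K$, and the first revision gives $x^1=0$.

Since $N_1,\dots,N_q$ divide $N$, the dates $j/N$ include all the times $\tau_{k_0},\dots,\tau_{k_q}$. So, for $j\geq2$, the interval $[(j-1)/N,j/N]$ lies in a single interval $[\tau_{k'},\tau_{k'-1}]$. The increment of $x^{-\sigma}$ over it belongs to $\R_+\nu^{k'}$. If this increment is nonzero, then $b-F(x^{-\sigma})=y^{k'}$ at the date $j/N$; in any case $b-F(x^{-\sigma})\in K$. Therefore the profiles $x^{-\sigma}(j/N)$, $j=1,\dots,N$, obey the recursion (\ref{GE}) exactly. They start from $\zeta$ instead of $x^1=0$, and Proposition \ref{compact}(ii) yields
\[
|x^N-x^{-\sigma}(1)|\leq(L/\alpha)^N|\zeta|=O(2^{-N}).
\]
The final profiles thus tend to $x^-(1)$ along even $q$ and to $x^+(1)\neq x^-(1)$ along odd $q$. This completes the proofs of Theorems \ref{negative} and \ref{main}.
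\boxatend

\section{Potential games and oligopolistic markets}
For $l=1$, assumption (A3) is trivial and (P) is the symmetry of $\nabla F(x)$. Theorem \ref{main} then shows that the uniqueness theory of rate-independent systems cannot do without an energy.

\begin{corollary}\label{grad}
Let $l=1$, $n\geq3$, and assume (A1), (A2). Then each of the statements (b)--(f) holds if and only if $F$ is a gradient on $\Omega$.
\end{corollary}

In games, the weights in (P) may depend on $x$. They cannot do so if any two players interact through at least two directions.

\begin{corollary}
Let $l,n\geq2$, and assume (A1), (A2). Suppose that $F$ is a pseudo-gradient and that all off-diagonal blocks of $\nabla F$ have rank at least $2$ on $\Omega$. Then (b) and (c), and for $n\geq3$ also (d)--(f), are each equivalent to the existence of constants $w_i>0$ and a function $\Phi$ with $w_iF_i=\nabla_{x_i}\Phi$ on $\Omega$ for all $i$, i.e., to the game being a weighted potential game.
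\end{corollary}

\proof
Assumption (A3) holds, and a weighted potential implies (a). Conversely, assume (a). As in Proposition \ref{unique}, the ratios $\vartheta_{ij}=w_i/w_j$ are $C^1$ functions. For $i\neq j$ and each coordinate $x_{js}$ of $x_j$,
\[
\nabla_{x_i}F_{js}=\vartheta_{ij}\,\frac{\partial F_i}{\partial x_{js}} .
\]
Both $\nabla_{x_i}F_{js}$ and $\partial F_i/\partial x_{js}$ have symmetric Jacobians with respect to $x_i$. So $\nabla_{x_i}\vartheta_{ij}$ is parallel to each column of $\nabla_{x_j}F_i$, and it vanishes by the rank assumption. Since $\vartheta_{ij}=\vartheta_{kj}/\vartheta_{ki}$, also $\nabla_{x_k}\vartheta_{ij}=0$ for all $k$. The weights can thus be chosen constant. Then $(w_1F_1,\dots,w_lF_l)$ has a symmetric Jacobian on the convex set $\Omega$ and is a gradient.
\boxatend
\endproof

We return to the market of \cite{OV}, now with $n$ commodities. Here
\begin{equation}\label{market}
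f_i(x)=c_i(x_i)-\ip{x_i}{\pi(T)},\qquad T=x_1+\dots+x_l,
\end{equation}
where $c_i$ are the production costs and $\pi$ is the inverse demand function with values in $\R^n$. Let $\mathcal T$ be the open convex set of the total productions $T$ with $x\in\Omega$.

\begin{theorem}\label{cournot}
Let $l,n\geq2$, and let the market (\ref{market}) satisfy (A1), (A2). Suppose that $\pi$ is of class $C^2$ and $\nabla\pi$ is nonsingular on $\mathcal T$. Then each of the statements (b), (c), and for $n\geq3$ also each of (d)--(f), holds if and only if $\pi$ is affine on $\mathcal T$ with a symmetric Jacobian.
\end{theorem}

\proof
For $j\neq i$ one has $\nabla_{x_j}F_i(x)=-Q_i$, where
\[
Q_i:=D+H(x_i),\qquad D:=\nabla\pi(T),\qquad H(\xi):=\sum_{k=1}^n\xi_k\nabla^2\pi_k(T).
\]
If $\pi$ is affine with a symmetric Jacobian, then $\nabla F$ is symmetric and irreducible, and Proposition \ref{unique} applies.

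Conversely, by Theorem \ref{negative}, each of the listed statements implies (P) on $\Omega$. Fix $T\in\mathcal T$ and let $Y$ be the set of all $x\in\Omega$ with the total production $T$. Since $l\geq2$, the maps $x\mapsto x_i$ are open on $Y$. The affine map $\xi\mapsto D+H(\xi)$ is not identically zero. So all $Q_i$ are nonzero on a relatively open, dense subset $Y'$ of $Y$. There $\nabla F$ is irreducible, and (P) gives
\[
w_iQ_i=w_jQ_j^\top\quad\mbox{for }i\neq j.
\]
The matrices $H(\xi)$ are symmetric, so comparing the skew-symmetric parts yields $(w_i+w_j)(D-D^\top)=0$. Thus $\nabla\pi$ is symmetric on $\mathcal T$.

On $Y'$ the matrices $Q_i$ are now positive multiples of each other. Hence they are multiples of their sum $S=lD+H(T)$, which does not depend on $x\in Y'$. So $D+H(\xi)\in\R S$ for all $\xi$ from an open set, and therefore for all $\xi$. As $D\neq0$, it follows that $\nabla^2\pi_k(T)=\mu_kD$ with some numbers $\mu_k$. Differentiating the identity $\partial_r\pi_k=\partial_k\pi_r$, we obtain
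\[
\mu_kD_{rs}=\mu_rD_{ks}\quad\mbox{for all }k,r,s.
\]
If some $\mu_k$ were nonzero, $D$ would have rank at most one, which is impossible for $n\geq2$. So all second derivatives of $\pi$ vanish on $\mathcal T$.
\boxatend
\endproof

\begin{example}
Let two firms with convex $C^\infty$ production costs supply $n\geq2$ independent markets with $\pi_k(T)=1/T_k$. Up to a constant factor, this is the demand used in the experiments of \cite{OV}. Let $A_1,A_2$ satisfy (A1) and lie in the open positive orthant. The revenues from the $k$th market contribute to $\nabla F$ the matrix
\[
\frac1{T_k^3}\left[\begin{array}{cc}2x_{2k}&\ x_{2k}-x_{1k}\\ x_{1k}-x_{2k}&\ 2x_{1k}\end{array}\right].
\]
Its symmetric part is positive definite. So (A2) holds, and each single revision has a unique outcome. The off-diagonal blocks of $\nabla F$ are, however, opposite diagonal matrices, so (P) fails whenever $x_1\neq x_2$. From every such interior profile, arbitrarily small Euclidean costs of change admit two evolutions for some continuous path of input prices.
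\end{example}

\section*{Conclusion}
Strong monotonicity makes every single revision of a game with costs of change well posed. With several commodities it does not do the same for the process of frequent revisions. Under (A1)--(A3), interior evolutions are unique for all inputs precisely when the game satisfies the potential-type condition (P). For Cournot markets with a nonsingular demand Jacobian this means affine, symmetric inverse demand. In this sense the analogy with rate-independent mechanics observed in \cite{OV} requires a substitute for the stored energy.

Several questions are not settled here. The inputs constructed for the Euclidean norm are only continuous, and for two commodities we do not know whether (P) is necessary when only smooth inputs are admitted. The polyhedral norm in Theorem \ref{negative}(iii) depends on the game, so a fixed polyhedral norm may tolerate games which violate (P). All our counterexamples oscillate infinitely often near the initial time, and we make no claim about typical inputs. Finally, the sufficiency of (P) has been proved only as long as the constraints $x_i\in A_i$ remain inactive.

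\end{document}
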